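# Sparse Model Selection and Variance-Component Likelihood Maximization Are NP-Hard Even for Random Signal Amplitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

The known NP-hardness proofs for sparse reconstruction choose the nonzero signal values adversarially, whereas probabilistic reconstruction methods model these values as independent random variables. We prove that this randomness does not remove the hardness. In our setting, the sensing matrix and the $k$-element support are worst-case, the nonzero values are drawn independently of both, and one measurement vector is observed. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

For Gaussian amplitudes, inverse-polynomial noise, and any constant $g$, no polynomial-time algorithm can be guaranteed to find $gk$ columns that explain all but a small constant fraction (depending on $g$) of the measurement energy. This holds for matrices with the unique representation property and extends to a broad class of amplitude laws. Nor can such an algorithm find variance components whose log likelihood is within $gk\ln k$ of that of the parameters that generated the data.

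For noiseless signals with random $\pm1$ amplitudes, we determine the best polynomial-time guarantee up to a factor of two in the number of columns. Orthogonal matching pursuit with $gk$ columns leaves at most a fraction $1/(1+g)$ of the expected energy unexplained, and guaranteeing any constant below $1/(1+2g)$ is NP-hard.

The noise in the Gaussian results is necessary: for integer matrices and exponentially small noise, lattice reduction solves the selection problem in polynomial time.

## I. Introduction

Sparse signal reconstruction seeks a few columns of a known $N\times m$ sensing matrix $H$ that explain a measurement vector $\boldsymbol y$. Its noiseless form is

$$(\mathrm P_0):\qquad \min_{\boldsymbol s}\|\boldsymbol s\|_{\ell_0}\quad\text{subject to }\boldsymbol y=H\boldsymbol s. \tag{1.1}$$

Qiu and Dogandžić [1] treat the support and the signal variances as unknown deterministic parameters and the amplitudes as independent Gaussian variables. Their model contains that of sparse Bayesian learning (SBL) [2], [3]. They show, without any incoherence assumption, that a generalized maximum likelihood (GML) rule selects the support of the $(\mathrm P_0)$ solution. Because this rule searches over $2^m$ index sets, they approximate it by the ExCoV heuristic, which they test on Gaussian and random binary signals.

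Is a heuristic unavoidable when the data really follow such a model? The NP-hardness of $(\mathrm P_0)$ does not settle this question. The classical reduction [4] uses the incidence matrix of an exact-cover instance and sets all amplitudes to one. If the amplitudes are Gaussian instead, the cover can be read off by grouping equal entries of $\boldsymbol y$. Earlier work related to the question falls into three groups.

Worst-case lower bounds allow the amplitudes to depend on $H$. Closest to our work are Foster, Karloff, and Thaler [5]. Assuming that NP has no randomized quasi-polynomial-time algorithms, they show that even $k\,2^{\log^{1-\delta}m}$ columns giving an approximate fit cannot be found efficiently when $k$ columns give an exact fit. Zhang, Wainwright, and Jordan [6] prove a prediction-risk gap for efficient $k$-sparse estimators. Under a small-set expansion hypothesis, Lin, Mirrokni, and Woodruff [7] show that the sparsity overhead must be essentially linear in a restricted condition number.

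Average-case algorithms exploit randomness in the support or the matrix. Candès and Plan [8] use random supports and signs together with incoherence. Chandrasekaran, Meka, and Stavropoulos [9] obtain efficient prediction for arbitrary matrices when the support is uniformly random. Randomly perturbing the matrix can restore null space properties [10].

Distributional lower bounds do allow random signals. However, they either concern restricted classes of algorithms [11]–[13] or rely on the hardness of lattice problems [14]. To our knowledge, no NP-hardness result was available for independent, identically distributed (i.i.d.) Gaussian or binary amplitudes drawn independently of the matrix and the support.

This paper makes three contributions.

First, we prove that sparse model selection with random amplitudes is NP-hard, under randomized reductions, even when any constant multiple of the true number of columns is allowed. The obstacle is that a reduction must produce $H_T\boldsymbol s_T$, with fresh random amplitudes $\boldsymbol s_T$, without knowing the support $T$. We construct a random support for which the distribution of the measurements is essentially independent of the solution that the support encodes.

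Second, we show that the variance-component likelihood is hard to maximize approximately on data sampled from the model itself.

Finally, for random binary signals we prove that orthogonal matching pursuit (OMP) is optimal among polynomial-time algorithms, up to a factor of two in the number of columns.

We use the covering system of Lund and Yannakakis [15], which also underlies [5]. The idea of simulating data without knowing a witness comes from zero-knowledge proofs [16]. Hirahara [17] used secret sharing in a related spirit to prove NP-hardness of a learning problem.

Section II defines the model, Section III states the results, and Section IV describes the reductions. Section V discusses limitations. The proofs are in the Appendices.

### A. Notation

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $|A|$ is the size of a set $A$.
- $H_A$ and $\boldsymbol s_A$ are the restrictions of $H$ and $\boldsymbol s$ to an index set $A$.
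- $\Pi^\perp(X)$ projects onto the orthogonal complement of the column space of $X$.
- An algorithm is *efficient* if it runs in randomized polynomial time in its input length.

## II. The Measurement Model

Let $H$ be a rational matrix and let $T\subseteq\{1,\dots,m\}$ have size $k$. After $H$ and $T$ are fixed, the measurements are drawn as

$$\boldsymbol y=H_T\boldsymbol s_T+\boldsymbol e,\qquad \boldsymbol e\sim\mathcal N(\boldsymbol 0,\sigma^2I_N), \tag{2.1}$$

where the entries of $\boldsymbol s_T$ are i.i.d. with law $\mu$ and independent of $\boldsymbol e$. The algorithm receives $H$, $\boldsymbol y$, $k$, and $\sigma$. Real numbers are sampled and supplied to polynomially many bits. The resulting errors are exponentially small, and we suppress them.

We call $\mu$ *admissible* if it can be sampled efficiently to any precision and, for $\xi\sim\mu$ and some constant $C_0\ge1$,

$$\mathrm E\,\xi^2\le1,\qquad \Pr(|\xi|<r)\le C_0r\quad\text{for all }r>0. \tag{2.2}$$

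Examples are the standard Gaussian law, the uniform law on $\{-1,+1\}$, and a suitably scaled Gaussian perturbation of a constant.

### A. Model Selection

An index set $A$ is a *$(g,c)$-fit* if

$$|A|\le gk,\qquad \|\Pi^\perp(H_A)\boldsymbol y\|^2\le c\,\|\boldsymbol y\|^2+2N\sigma^2. \tag{2.3}$$

The true support is a $(1,0)$-fit whenever $\|\boldsymbol e\|^2\le2N\sigma^2$. Hence exhaustive search finds a $(1,0)$-fit with probability tending to one as $N$ grows.

### B. Likelihood of the Variance Components

For a nonnegative diagonal matrix $D$ and a noise variance $\varsigma^2>0$, the marginal log likelihood is

$$\mathcal L(D,\varsigma^2)=\ln\mathcal N(\boldsymbol y;\boldsymbol 0,HDH^T+\varsigma^2I_N). \tag{2.4}$$

SBL allows every such $D$. The model of [1] ties the diagonal entries outside a selected index set to one common value. For standard Gaussian amplitudes, the true parameters are $(D_T,\sigma^2)$, where $D_T$ has ones on $T$ and zeros elsewhere. They belong to both models.

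## III. Hardness for Random Amplitudes

**Theorem 1:** Fix an admissible law $\mu$ and a positive integer $a$, and let $\sigma=k^{-a}$.

(a) For every constant $g\ge1$ there is $c\ge\exp(-(2g)^{O(1)})$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm returns a $(g,c)$-fit with probability at least $1/2$ for every $H$ and $T$. The same holds for any constant noise level $0<\sigma\le\sqrt c$.

(b) There is an absolute constant $\kappa'>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no efficient algorithm returns a $((\ln m)^{\kappa'},0)$-fit with probability at least $1/2$ for every $H$ and $T$.

Both statements remain true when $2k+2<N<m$ and $H$ has the unique representation property (URP), meaning that every $N$ columns are linearly independent.

*Proof:* See Appendix A. □

The next theorem places no restriction on how many variance components the algorithm may use.

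**Theorem 2:** Let the amplitudes be standard Gaussian, let $\sigma=1/k$, and fix $g\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm returns, with probability at least $1/2$ for every $H$ (of any rank) and $T$, parameters satisfying

$$\mathcal L(D,\varsigma^2)\ge\mathcal L(D_T,\sigma^2)-gk\ln k. \tag{3.1}$$

If the returned noise variance must be at least $\sigma^2$, the statement holds even for URP matrices.

*Proof:* See Appendix B. □

Every maximum-likelihood estimate satisfies (3.1). Thus, polynomially many iterations of SBL, ExCoV, or any other scheme cannot be guaranteed to come close even to the likelihood of the true parameters.

For binary signals we obtain nearly matching bounds.

**Theorem 3:** Let $\sigma=0$, let the amplitudes be uniform on $\{-1,+1\}$, and fix a positive integer $g$.

(a) For every $H$ and $T$, the set $A$ selected by $gk$ steps of OMP satisfies

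$$\mathrm E\|\Pi^\perp(H_A)\boldsymbol y\|^2\le\frac1{1+g}\,\mathrm E\|\boldsymbol y\|^2. \tag{3.2}$$

(b) Fix $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm returns, for every $H$ and $T$, a set with $|A|\le gk$ and

$$\mathrm E\|\Pi^\perp(H_A)\boldsymbol y\|^2\le\Big(\frac1{1+2g}-\delta\Big)\mathrm E\|\boldsymbol y\|^2. \tag{3.3}$$

This holds even if $H$ has entries in $\{0,\pm1\}$ and equal column norms, and the columns of $H_T$ are orthogonal.

*Proof:* See Appendix C. □

Part (a) is the classical greedy approximation argument [18]; the new statement is (b). Together they show that OMP with $2gk$ columns matches whatever any efficient algorithm can guarantee with $gk$ columns.

Unlike Theorem 3, the Gaussian results need noise. The following observation is an application of integer relation detection [19], [20]; see [21] for a related use of lattice reduction in regression.

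**Proposition 1:** Let $H$ have integer entries of magnitude at most $2^b$, with $b\ge1$, and let the amplitudes be standard Gaussian. There is an absolute constant $C$ such that, if $\sigma\le2^{-CN^2(b+\log_2N)}$, an efficient algorithm finds at most $k$ columns spanning the column space of $H_T$, with probability at least $0.98$. If $H$ has the URP and $k<N$, it returns $T$.

*Proof:* See Appendix D. □

## IV. The Reductions

### A. Label Cover

A label-cover instance consists of a bipartite graph, left and right alphabets $\Sigma_L$ and $\Sigma_R$, and a map $\pi_{uv}:\Sigma_L\to\Sigma_R$ for each edge $uv$, where $u$ is the left endpoint. A labeling $(a_v)$ satisfies $uv$ if $\pi_{uv}(a_u)=a_v$.

We use the following consequence of the PCP and parallel repetition theorems [22], [23]; see [24, Sec. 2]. There is $\kappa\in(0,1]$ such that, for any integer $t\ge1$, a 3SAT formula of size $n$ can be converted in time $n^{O(t)}$ into an instance with these properties:

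- the left and right degrees are $3^t$ and $5^t$, and the alphabet sizes are $7^t$ and $2^t$;
- if the formula is satisfiable, some labeling satisfies every edge;
- otherwise, every labeling satisfies at most a fraction $2^{-\kappa t}$ of the edges.

Replace each left vertex by $3^t$ copies, each right vertex by $5^t$ copies, and each edge by the complete bipartite graph between the copies. The optimum is unchanged, as one sees by choosing a random copy of each vertex. The resulting graph is $\Delta$-regular, and we write

$$\Delta=15^t,\qquad q=7^t,\qquad\varepsilon=2^{-\kappa t}. \tag{4.1}$$

Its number of vertices will be the sparsity level $k$. By taking disjoint copies, we may assume $n\le k\le n^{O(t)}$.

### B. A Product Construction for Admissible Amplitudes

The idea is visible in a $2\times2$ rank-one matrix $\boldsymbol\xi\boldsymbol\xi'^T$ with i.i.d. factors. This matrix is a combination of two atoms supported on its rows, with amplitudes $\boldsymbol\xi$ and with the atoms determined by $\boldsymbol\xi'$. It is also a combination of two atoms supported on its columns, with the roles exchanged. In both descriptions the amplitudes are independent of the atoms, so the matrix can be generated without knowing which description is meant.

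We extend this to a whole label-cover instance.

**Step 1 (Covering system):** A *pair* is a vertex together with one of its labels. A *point* is $(uv,W)$, where $uv$ is an edge and $W\subseteq\Sigma_R$. This point is covered by the pairs $(u,a)$ with $\pi_{uv}(a)\in W$ and by the pairs $(v,b)$ with $b\notin W$.

Each point is covered by at most $2q$ pairs. The $k$ pairs of a satisfying labeling cover every point exactly once. Let $N=\Delta k\,2^{2^t}$, which is twice the number of points.

**Step 2 (Columns):** Set $R=200kq$, and let $\zeta$ be the largest power of $1/2$ with

$$\zeta\le\frac{\sigma}{800\,Nkq\,R^{2q}}. \tag{4.2}$$

Let $Z$ be the set of multiples of $\zeta$ in $[-R,R]$. For a pair $j$, let $B(j)$ be the set of other pairs that cover a common point with $j$. Then $|B(j)|\le(\Delta+1)q$. For every pair $j$ and every $\boldsymbol z\in Z^{B(j)}$, define a column whose value at a point $p$ is

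$$h_{j,\boldsymbol z}(p)=\begin{cases}\displaystyle\prod_{j'\ne j:\ j'\text{ covers }p}z_{j'},& j\text{ covers }p,\\[2mm]0,&\text{otherwise.}\end{cases} \tag{4.3}$$

**Step 3 (Enforcing the URP):** Represent each point by two consecutive rows, the second being the negative of the first. Call the resulting $N\times m$ matrix $H_0$. Set

$$H=H_0+\eta V,\qquad [V]_{i,l}=l^{\,i}, \tag{4.4}$$

where $0<\eta\le\zeta m^{-N}$ is chosen in Lemma 2.

**Step 4 (Measurements):** Draw an independent $\xi_j\sim\mu$ for every pair $j$, and put

$$x(p)=\prod_{j\text{ covers }p}\xi_j. \tag{4.5}$$

Let $\boldsymbol x$ have entries $x(p)$ and $-x(p)$ in the two rows of $p$. Output $\boldsymbol y=\boldsymbol x+\boldsymbol e$, with $\boldsymbol e$ as in (2.1).

None of these steps uses a labeling. The construction has $2k+2<N<m$ and

$$\ln m=O\big(\Delta q^2\ln(N/\sigma)\big). \tag{4.6}$$

### C. A Construction for Binary Amplitudes

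Here the rows are indexed by $(uv,\alpha)$ with $\alpha\in\{0,1\}^{\Sigma_R}$. Let $\boldsymbol 1_{uv,\alpha}$ be the corresponding unit vector, and let $\alpha\oplus b$ denote $\alpha$ with coordinate $b$ flipped.

A column is specified by a vertex, a label, and a choice of $\alpha_{uv}\in\{0,1\}^{\Sigma_R}$ and $\tau_{uv}\in\{\pm1\}$ for each incident edge. For a left vertex $u$ with label $a$ and a right vertex $v$ with label $b$, the columns are, respectively,

$$\sum_{v\sim u}\tau_{uv}\big(\boldsymbol 1_{uv,\alpha_{uv}}+\boldsymbol 1_{uv,\alpha_{uv}\oplus\pi_{uv}(a)}\big), \tag{4.7a}$$

$$\sum_{u\sim v}\tau_{uv}\big(\boldsymbol 1_{uv,\alpha_{uv}}-\boldsymbol 1_{uv,\alpha_{uv}\oplus b}\big). \tag{4.7b}$$

The matrix $H$ contains all these columns. Each has squared norm $2\Delta$, and for constant $t$ the matrix has polynomial size. The measurements are

$$\boldsymbol y=2\sum_{uv}\tau'_{uv}\,\boldsymbol 1_{uv,\beta_{uv}}, \tag{4.8}$$

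where all $\tau'_{uv}\in\{\pm1\}$ and $\beta_{uv}\in\{0,1\}^{\Sigma_R}$ are independent and uniform.

## V. Concluding Remarks

Random amplitudes do not make sparse model selection or variance-component likelihood maximization tractable on general matrices. For binary amplitudes, they leave essentially no room to improve on greedy selection.

The results have several limits. The hard matrices are highly coherent, and their URP comes from an exponentially small perturbation, so the theorems say nothing about well-conditioned matrices or uniformly random supports. They concern sparse fits and likelihood values, not the risk of unrestricted dense predictors. Theorem 2 treats the likelihood term of the GML rule and not its Fisher-information penalty. The overhead in Theorem 1(b) is also much smaller than the one known for adversarial amplitudes [5].

We have not determined whether that overhead can be increased, whether the factor of two in Theorem 3 can be removed, or whether hardness persists with two independent measurement vectors on the same support.

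## Appendix A: Proof of Theorem 1

We begin with four lemmas. In either construction, a set $A$ of columns defines lists $L_v$, consisting of the labels that its columns use at vertex $v$. Their total size is at most $|A|$. Call an edge $uv$ *matched* if $\pi_{uv}(L_u)\cap L_v\ne\emptyset$. The first lemma is the standard list-decoding argument for label cover.

**Lemma 1:** If the formula is unsatisfiable and $\sum_v|L_v|\le gk$, at most a fraction $3(g^2\varepsilon)^{1/3}$ of the edges are matched.

*Proof:* Let $\ell=(g/\varepsilon)^{1/3}$. At most a fraction $g/\ell$ of the vertices have $|L_v|>\ell$. By regularity, they touch at most a fraction $2g/\ell$ of the edges.

Choose a uniform label from each nonempty list. Every other matched edge is then satisfied with probability at least $\ell^{-2}$, so such edges form at most a fraction $\ell^2\varepsilon$. The two fractions sum to $3(g^2\varepsilon)^{1/3}$. □

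**Lemma 2:** A value of $\eta$ for which (4.4) has the URP can be computed in time polynomial in the size of $H_0$.

*Proof:* The matrices $\zeta^{-2q}H_0$ and $\zeta^{-2q}V$ are integral. For any set $J$ of $N$ columns, $\det[\zeta^{-2q}(H_0+\eta V)_J]$ is therefore an integer polynomial in $\eta$. It is nonzero, because its leading coefficient is a nonzero multiple of a Vandermonde determinant.

Expanding the determinant gives a bound $M$ on the coefficients that is uniform in $J$ and has polynomial bit length. Every nonzero root has modulus at least $1/(1+M)$. Take $\eta=\zeta m^{-N}/(2+M)$. □

**Lemma 3:** If the formula is satisfiable, there is a random $k$-element set $T$ such that the vector $\boldsymbol y$ of Step 4 is within total variation distance $1/100$ of a vector $\boldsymbol y^*$ that, conditionally on $T$, follows (2.1).

*Proof:* Let $S$ be the set of pairs of a satisfying labeling. Let $\bar\xi_j$ be the element of $Z$ nearest to $\xi_j$. For each $j\in S$, put into $T$ the column indexed by $j$ and $(\bar\xi_{j'})_{j'\in B(j)}$, and give it amplitude $\xi_j$.

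Each point is covered by exactly one pair of $S$, so

$$B(j)\cap S=\emptyset\qquad\text{for all }j\in S. \tag{A.1}$$

Hence $T$ is a function of $(\xi_j)_{j\notin S}$, whereas the amplitudes are $(\xi_j)_{j\in S}$. Conditionally on $T$, the amplitudes are therefore i.i.d. with law $\mu$. Set $\boldsymbol y^*=H_T\boldsymbol s_T+\boldsymbol e$.

By (2.2), all $|\xi_j|\le R$ except with probability at most $kq/R^2\le1/200$. On this event, compare a row of $H_T\boldsymbol s_T$ with the same row of $\boldsymbol x$. The contribution of $H_0$ is the product (4.5), with the sign of that row and with all factors but one rounded. It differs from the entry of $\boldsymbol x$ by at most $2qR^{2q}\zeta$. The contribution of $\eta V$ is at most $kR\zeta$ in magnitude. By (4.2),

$$\|H_T\boldsymbol s_T-\boldsymbol x\|\le3\sqrt N\,kqR^{2q}\zeta\le\sigma/200. \tag{A.2}$$

Two Gaussian laws with covariance $\sigma^2I_N$ have total variation distance at most the distance between their means divided by $\sigma$. Applying this conditionally on all $\xi_j$ proves the lemma. □

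**Lemma 4:** Suppose that the formula is unsatisfiable and

$$3(g^2\varepsilon)^{1/3}\le1/10,\qquad\Delta\ge5g. \tag{A.3}$$

Let $r=1/(200C_0q)$. With probability at least $0.9$, every $A$ with $|A|\le gk$ satisfies

$$\|\Pi^\perp(H_A)\boldsymbol x\|^2\ge r^{4q}k. \tag{A.4}$$

*Proof:* Call an edge *good* if all variables $\xi_j$ belonging to its endpoints have magnitude at least $r$. By (2.2), an edge fails to be good with probability at most $1/100$. By Markov's inequality, with probability at least $0.9$, at least nine tenths of the edges are good. Assume this event, which does not depend on $A$.

Fix $A$. By Lemma 1, at least $0.8\cdot\Delta k/2\ge2gk$ edges are good and unmatched. For such an edge, consider the point $p=(uv,L_v)$. No pair $(v,b)$ with $b\in L_v$ covers $p$. No pair $(u,a)$ with $a\in L_u$ covers it either, since $\pi_{uv}(a)\notin L_v$. Thus the columns of $H_0$ indexed by $A$ vanish at $p$, while $|x(p)|\ge r^{2q}$.

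For any coefficient vector $\boldsymbol w$, the entries of $H_A\boldsymbol w$ in the two rows $i,i+1$ of $p$ are $\eta\phi(i)$ and $\eta\phi(i+1)$, where

$$\phi(z)=\sum_{l\in A}w_l\,l^{\,z}.$$

The corresponding entries of $\boldsymbol x$ have opposite signs. Unless $\phi(i)\phi(i+1)<0$, these rows therefore contribute at least $r^{4q}$ to $\|\boldsymbol x-H_A\boldsymbol w\|^2$.

By Rolle's theorem and induction, a nonzero sum of at most $gk$ real exponentials has fewer than $gk$ real zeros. Hence at least $2gk-gk\ge k$ of these points contribute, which proves (A.4). □

*Proof of Theorem 1:* For (a), choose $t=O(\ln 2g)$ satisfying (A.3), and set

$$c=\frac{r^{4q}k}{500N}\ge\exp\big(-O(t\,7^t)\big). \tag{A.5}$$

This constant does not depend on $n$. We have $\sigma^2\le c$ for large $n$, and by (4.6) the construction takes polynomial time.

Suppose that the stated algorithm exists. Run it on $(H,\boldsymbol y,k,\sigma)$, and accept the formula if the output satisfies (2.3).

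If the formula is satisfiable, the algorithm succeeds on $\boldsymbol y^*$ with probability at least $1/2$ conditionally on every value of $T$. By Lemma 3, we accept with probability at least $0.49$.

If the formula is unsatisfiable, note that $\mathrm E\|\boldsymbol x\|^2\le N$. With probability at least $0.89-o(1)$, we then have (A.4), $\|\boldsymbol x\|^2\le100N$, and $\|\boldsymbol e\|^2\le2N\sigma^2$. On this event $\|\boldsymbol y\|^2\le204N$, so a $(g,c)$-fit would give

$$\|\Pi^\perp(H_A)\boldsymbol x\|^2\le2(204cN+2cN)+4cN<r^{4q}k.$$

This contradicts (A.4). We therefore accept with probability at most $0.11+o(1)$. Repeating the experiment puts 3SAT in BPP.

For (b), take $t=\lfloor(\ln\ln n)/4\rfloor$. Then $\Delta q^2=735^t\le(\ln n)^{1.7}$, and (4.6) gives $\ln m\le(\ln n)^3$ for large $n$. With $\kappa'=\kappa/50$ and $g=(\ln m)^{\kappa'}$,

$$g^2\le(\ln n)^{0.12\kappa},\qquad\varepsilon\le2(\ln n)^{-0.17\kappa}.$$

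Thus (A.3) holds for large $n$. The number $c$ in (A.5) is now $n^{-o(1)}$, so again $\sigma^2\le c$. A $(g,0)$-fit is a $(g,c)$-fit, and the same argument decides 3SAT in time $\exp(O(\ln^3n))$. □

## Appendix B: Proof of Theorem 2

The following lemma converts variance components into an index set. It is a known property of determinantal sampling, see [25]; we include the proof.

**Lemma 5:** For any matrix $G$ with $N$ rows and any $\boldsymbol y$, let $P=(I_N+GG^T)^{-1}$. Some index set $A$ satisfies

$$|A|\le3\,\mathrm{tr}(I_N-P),\qquad\|\Pi^\perp(G_A)\boldsymbol y\|^2\le3\,\boldsymbol y^TP\boldsymbol y. \tag{B.1}$$

*Proof:* We have $\det(I_N+\lambda GG^T)=\sum_A\lambda^{|A|}\det(G_A^TG_A)$. Draw $A$ with probability proportional to $\det(G_A^TG_A)$. Taking the logarithmic derivative at $\lambda=1$ gives $\mathrm E|A|=\mathrm{tr}(I_N-P)$.

Applying the same expansion with $\boldsymbol y$ appended to $G$ gives

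$$\det(I_N+GG^T+\boldsymbol y\boldsymbol y^T)-\det(I_N+GG^T)=\sum_A\det(G_A^TG_A)\,\|\Pi^\perp(G_A)\boldsymbol y\|^2.$$

The left side equals $\det(I_N+GG^T)\,\boldsymbol y^TP\boldsymbol y$. The expected squared residual is thus $\boldsymbol y^TP\boldsymbol y$. By Markov's inequality, each bound in (B.1) fails with probability at most $1/3$. □

*Proof of Theorem 2:* Use the construction of Section IV-B, with $t$ chosen so that (A.3) holds with $g'=12(2g+3)$ in place of $g$. Then $N=O(k)$ and $N\ge2(2g+3)k$.

If $\varsigma$ is unrestricted, append $N_0=N$ zero rows to $H$, with pure-noise measurements $\boldsymbol e_0$. If $\varsigma\ge\sigma$ is required, append nothing and set $N_0=0$. Below, $H$ and $\boldsymbol y$ denote the original $N$ rows.

Up to an additive constant, $-2\mathcal L$ equals $F=F_1+F_2$, where

$$F_1=(N+N_0)\ln(\varsigma^2/\sigma^2)+\|\boldsymbol e_0\|^2/\varsigma^2, \tag{B.2a}$$

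$$F_2=\ln\det(I_N+HDH^T/\varsigma^2)+\boldsymbol y^T(\varsigma^2I_N+HDH^T)^{-1}\boldsymbol y. \tag{B.2b}$$

Both terms of $F_2$ are nonnegative. Run the supposed algorithm, and accept if its output has $F\le F_*:=(2g+3)k\ln k$.

Suppose that the formula is satisfiable, and use $\boldsymbol y^*$ from Lemma 3. At the true parameters,

$$F\le k\ln\big(1+k\|H_T\|_F^2\big)+\chi^2_{N+N_0},$$

where the last term is a chi-square variable. Apart from the perturbation $\eta V$, each row of $H_T$ has at most one nonzero entry, which is a product of at most $2q$ independent rounded Gaussians. Thus $\mathrm E\|H_T\|_F^2=O(k)$, and $\|H_T\|_F^2\le k^{3/2}$ with probability $1-o(1)$. The true parameters consequently have $F\le3k\ln k$ with probability $1-o(1)$. By (3.1) and Lemma 3, we accept with probability at least $0.49-o(1)$.

Suppose that the formula is unsatisfiable. With probability at least $0.9-o(1)$, (A.4) holds for $g'$, $\|\boldsymbol e\|\le1$, and $\|\boldsymbol e_0\|^2\ge N_0\sigma^2/2$. We show that on this event no parameters have $F\le F_*$.

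Assume that some do. If $N_0=0$, then $F_1\ge0$. Otherwise,

$$F_1\ge N\min_{z>0}\Big(2\ln z+\frac1{2z}\Big)\ge-N.$$

Hence $F_2\le2F_*$ for large $k$. Also $(N+N_0)\ln(\varsigma^2/\sigma^2)\le F_*$, which gives $\varsigma^2\le k^{-3/2}$.

Set $\theta=1/k$ and $P=(I_N+HDH^T/\theta)^{-1}$. Since $\varsigma^2\le\theta$,

$$\boldsymbol y^TP\boldsymbol y\le\theta F_2=O(\ln k). \tag{B.3}$$

For every $\lambda\ge0$,

$$\frac{\lambda}{\lambda+\theta}\,\ln(1+\theta/\varsigma^2)\le\ln(1+\lambda/\varsigma^2).$$

This follows from monotonicity when $\lambda\ge\theta$ and from concavity when $\lambda\le\theta$. Summing over the eigenvalues of $HDH^T$ and using $\theta/\varsigma^2\ge\sqrt k$, we get

$$\mathrm{tr}(I_N-P)\le\frac{2F_*}{\frac12\ln k}=4(2g+3)k. \tag{B.4}$$

Apply Lemma 5 with $G=HD^{1/2}/\sqrt\theta$. It yields a set with $|A|\le g'k$ and $\|\Pi^\perp(H_A)\boldsymbol y\|^2=O(\ln k)$. Since $\|\boldsymbol e\|\le1$, this contradicts (A.4) for large $k$.

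We accept unsatisfiable formulas with probability at most $0.1+o(1)$, so 3SAT is in BPP. □

## Appendix C: Proof of Theorem 3

For (a), let $\boldsymbol r_n$ be the residual after $n$ steps of OMP, and let $\rho_n=\|\boldsymbol r_n\|^2$. The next step selects a column maximizing $|\boldsymbol h_j^T\boldsymbol r_n|/\|\boldsymbol h_j\|$; call this maximum $\omega_n$. Put $Q=\sum_{j\in T}\|\boldsymbol h_j\|^2=\mathrm E\|\boldsymbol y\|^2$. Then

$$\rho_n=\boldsymbol r_n^T\boldsymbol y\le\omega_n\sum_{j\in T}\|\boldsymbol h_j\|\le\omega_n\sqrt{kQ}.$$

It follows that $\rho_{n+1}\le\rho_n-\rho_n^2/(kQ)$. While the residual is nonzero, $1/\rho_{n+1}\ge1/\rho_n+1/(kQ)$. Hence

$$\rho_{gk}\le\Big(\frac1{\|\boldsymbol y\|^2}+\frac gQ\Big)^{-1}\le\frac{\|\boldsymbol y\|^2+gQ}{(1+g)^2},$$

where the last step is the Cauchy–Schwarz inequality. The final bound is trivial if the residual vanishes. Taking expectations proves (3.2).

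For (b), we need two lemmas about the construction of Section IV-C.

**Lemma 6:** If the formula is satisfiable, (4.8) has exactly the law of $H_T\boldsymbol s_T$, for a random $k$-element set $T$ of orthogonal columns and independent uniform signs $\boldsymbol s_T$.

*Proof:* Fix a satisfying labeling. Draw $(\alpha_{uv},\tau_{uv})$ independently and uniformly for each edge. At each vertex, select the column given by its label and these choices. The selected columns are orthogonal, by (4.7).

Now draw independent signs $s_v$. On an edge $uv$ whose right label is $b$, the signal is

$$\tau_{uv}\big[(s_u+s_v)\,\boldsymbol 1_{uv,\alpha_{uv}}+(s_u-s_v)\,\boldsymbol 1_{uv,\alpha_{uv}\oplus b}\big].$$

Exactly one term survives. It has value $2\tau_{uv}s_u$ and lies at $\alpha_{uv}$ or $\alpha_{uv}\oplus b$. For any fixed signs $(s_v)$, its sign and position are uniform, and they are independent across edges. This is the law (4.8). □

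**Lemma 7:** If the formula is unsatisfiable, every vector of the form (4.8) and every $A$ with $|A|\le gk$ satisfy

$$\frac{\|\Pi^\perp(H_A)\boldsymbol y\|^2}{\|\boldsymbol y\|^2}\ge\frac1{1+2g}-3(g^2\varepsilon)^{1/3}. \tag{C.1}$$

*Proof:* Let $n_{uv}$ be the number of columns of $A$ that belong to $u$ or $v$. By regularity, its average over the edges is at most $2g$.

Consider the rows of an unmatched edge $uv$, and omit the index $uv$. On these rows, a selected column at $u$ equals $\pm(\boldsymbol 1_\alpha+\boldsymbol 1_{\alpha\oplus b})$ with $b\notin L_v$. A selected column at $v$ equals $\pm(\boldsymbol 1_\alpha-\boldsymbol 1_{\alpha\oplus b})$ with $b\in L_v$. All other columns vanish.

Regard each of these $n_{uv}$ columns as a link joining $\alpha$ and $\alpha\oplus b$. Let $K$ be the connected component containing $\beta_{uv}$, so that $|K|\le1+n_{uv}$. Define

$$\psi(\alpha)=\begin{cases}(-1)^{\sum_{b\notin L_v}\alpha_b},&\alpha\in K,\\0,&\text{otherwise.}\end{cases}$$

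Within $K$, this vector changes sign along links from $u$ and is constant along links from $v$. It is therefore orthogonal to every selected column. Its inner product with $\boldsymbol y$ is $\pm2$, and its squared norm is $|K|$. The squared residual on these rows is thus at least $4/(1+n_{uv})$.

Each edge contributes $4$ to $\|\boldsymbol y\|^2$. By Jensen's inequality, the average of $1/(1+n_{uv})$ over all edges is at least $1/(1+2g)$. Discarding the matched edges lowers this average by at most their fraction, and Lemma 1 gives (C.1). □

Choose $t$ with $3(g^2\varepsilon)^{1/3}\le\delta/2$. Run an algorithm satisfying (3.3) on (4.8), and accept if the left side of (C.1) is less than $1/(1+2g)-\delta/2$. By Lemma 7, unsatisfiable formulas are never accepted.

The energy $\|\boldsymbol y\|^2$ is deterministic. Hence Lemma 6, (3.3), and Markov's inequality show that satisfiable formulas are accepted with probability at least $\delta/2$. Repetition puts 3SAT in BPP. □

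## Appendix D: Proof of Proposition 1

Let $U$ be the orthogonal complement of the column space of $H_T$. By Cramer's rule, $U$ has a basis of integer vectors of norm at most $B_0=(N2^b)^{N+1}$. Put

$$B_1=2^{N+1}NB_0,\qquad M=200NB_1(3B_1)^N.$$

Since $\log_2M=O(N^2(b+\log_2N))$, the hypothesis gives $\sigma\le1/(20M)$ for a suitable $C$. Let $\bar{\boldsymbol y}$ be an integer vector nearest to $M\boldsymbol y$. With probability at least $0.99$, we have $\|\boldsymbol e\|\le10\sigma\sqrt N$, and hence

$$\|\bar{\boldsymbol y}-MH_T\boldsymbol s_T\|\le\sqrt N. \tag{D.1}$$

Compute an LLL-reduced basis of the lattice $\{(\boldsymbol z,\boldsymbol z^T\bar{\boldsymbol y}):\boldsymbol z\in\mathbb Z^N\}$. We use the following property [19, Prop. 1.12]: if a rank-$N$ lattice contains $d$ independent vectors of norm at most $B$, the first $d$ vectors of a reduced basis have norm at most $2^{(N-1)/2}B$.

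By (D.1), our lattice contains $\dim U$ independent vectors of norm at most $2NB_0$. At least $\dim U$ reduced basis vectors therefore have norm at most $B_1$.

Conversely, any lattice vector of norm at most $B_1$ satisfies $|\boldsymbol z^TH_T\boldsymbol s_T|\le2NB_1/M$. If $\boldsymbol z\notin U$, then $\boldsymbol z^TH_T\boldsymbol s_T$ is Gaussian with variance at least one, because $H_T^T\boldsymbol z$ is a nonzero integer vector. The inequality then has probability at most $2NB_1/M$. A union bound over at most $(3B_1)^N$ integer vectors shows that, except with probability $0.01$, it fails for every $\boldsymbol z\notin U$ of norm at most $B_1$.

Thus, with probability at least $0.98$, the $\boldsymbol z$-parts of the reduced basis vectors of norm at most $B_1$ span exactly $U$. Return a maximal independent set among the columns of $H$ that are orthogonal to $U$. It has at most $k$ elements and spans the column space of $H_T$. Under the URP with $k<N$, the only such columns are those of $T$. □
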